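# Cutoff Rates and the Sample Size of Tests Between Positive Finite-Alphabet Sources: A Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Csiszár's forward and reverse $\beta$-cutoff rates are intercepts of support lines to the error and correct exponents of a binary hypothesis test. Alajaji, Chen and Rached related them to Rényi divergence rates for sources with memory. Being limits, they might be expected to fix the number of observations that a test needs only to first order. We ask when they fix it up to an additive constant.

We consider finite-alphabet sources that give every word positive probability. Letters more than $k$ steps in the past may change a conditional log-probability by at most $v_k$, where $(v_k)$ is nonincreasing. Suppose that $\sum v_k<\infty$ and that the forward cutoff rates are nonzero. Then the least number of observations with which a randomized test attains error probabilities $\mu$ and $\lambda$ is an explicit expression in the cutoff rates, up to a constant that depends on the sources but not on $\mu$ or $\lambda$. The condition is sharp. Whenever $\sum v_k=\infty$, the class contains two stationary ergodic testing problems with identical cutoff rates whose sample sizes differ by an unbounded amount.

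**Index Terms:** Hypothesis testing, forward and reverse $\beta$-cutoff rates, sample size, Rényi divergence rate, sources with infinite memory, comparison of experiments.

## 1 Introduction

In [6], Csiszár identified the forward and reverse $\beta$-cutoff rates between two memoryless sources with the Rényi divergence of order $1/(1-\beta)$. In [1], Alajaji, Chen and Rached carried the forward formula over to arbitrary sources. They proved the reverse formula under conditions that hold for sources satisfying the Gärtner–Ellis theorem. These statements concern exponents, so they do not notice the loss of $o(n)$ out of $n$ observations. Yet for memoryless sources the Rényi divergences determine the law of the likelihood ratio, and with it every finite-sample quantity. This raises a question. *How much memory can the sources have before their cutoff rates stop determining the required number of observations up to a constant?*

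We answer it for finite-alphabet sources with positive word probabilities, measuring memory by a nonincreasing continuity rate $(v_k)$. The dividing line is the Doeblin–Fortet condition $\sum v_k<\infty$ [8].

Under this condition, and if the forward cutoff rates are nonzero, Theorem 1 gives the sample size of the best randomized test up to a constant, uniformly over both error probabilities. The formula consists of Csiszár's support lines, with $\log(1/p)$ replaced by $\frac12\Phi^{-1}(p)^2$, where $\Phi$ is the standard normal distribution function. For every non-summable rate, Theorem 2 shows that no formula in the cutoff rates is this accurate, even for stationary ergodic sources.

Earlier refinements of the exponents mostly treat one regime of error probabilities at a time. For memoryless sources, a fixed type 1 error is treated in [18], and exponentially small errors are governed by [2]. The sample size is found up to a constant factor in [14]. Finite-length bounds for Markov sources in the fixed-error, moderate deviation and large deviation regimes appear in [20]. Gaussian tails as a correction to Chernoff bounds are used in [21] for the binomial law and in [9] for independent bounded summands. In [13], the rate at which one bounded memoryless experiment can simulate another is shown to be the least ratio of their Rényi divergences. Such comparisons are extended to positive Markov chains, with sublinear slack, in [19]. For our sources with summable memory, Corollary 1 gives the simulation rate with a bounded remainder.

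The main difficulty is that a merely summable rate provides no spectral gap. The Berry–Esseen theorems of [15] and [11] ask for dependence coefficients that stay summable after multiplication by a power of the lag. We also need bounded error at every quantile of the log-likelihood ratio, including the extreme ones. Our main step compares the Markov approximations of orders $L$ and $2L$ and shows that each such scale costs only $O(Lv_L)$.

Several tools are borrowed. We use the coupling of [5], fluctuation decompositions in the manner of [17] and [7], the path switching of [12], and an elementary form of complex Perron–Frobenius theory (cf. [16]).

Section 2 formulates the problem. Section 3 locates the quantiles of the log-likelihood ratio, and Section 4 derives the sample size formula. Section 5 treats non-summable memory. Section 6 gives examples and Section 7 concludes. Two lemmas are proved in the appendices.

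## 2 Hypothesis Testing Sample Size and Problem Formulation

Let $\mathbf X$ (the null hypothesis) and $\bar{\mathbf X}$ (the alternative) be processes on a finite alphabet $\mathcal X$, not necessarily stationary. For a word $w$ of length $|w|=n$, write $P(w)=\Pr\{X^n=w\}$ and $Q(w)=\Pr\{\bar X^n=w\}$. Put $P(w|u)=P(uw)/P(u)$. Logarithms are natural.

**Definition 1** Let $v=(v_k)_{k\ge0}$ be nonnegative and nonincreasing. A source $P$ has *continuity rate* $v$ if every word has positive probability and, for all letters $a$ and words $u,w$,
$$|\log P(a|uw)-\log P(a|w)|\le v_{|w|}.$$

Markov sources of any order with positive probabilities have a summable rate. So do hidden Markov sources with positive transition and output probabilities [3]. A stationary binary source with $\Pr\{X_0=1\mid\text{past}\}=a_0+\sum_{k\ge1}a_kX_{-k}$, bounded away from $0$ and $1$, has a summable rate if $\sum k|a_k|<\infty$.

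For a test on $n$ letters, let $\mu_n$ be the probability of rejecting under $P$, and $\lambda_n$ the probability of accepting under $Q$. Consider the sequences of acceptance regions with $\liminf-\frac1n\log\lambda_n\ge E$. Over these, let $D_e(E)$ be the supremum of $\liminf-\frac1n\log\mu_n$, and let $D_e^*(E)$ be the infimum of $\limsup-\frac1n\log(1-\mu_n)$.

**Definition 2** [6], [1] For $\beta<0$, the forward cutoff rate $R^{(f)}_0(\beta)$ is the supremum of the $R_0\ge0$ with $D_e(E)\ge\beta(E-R_0)$ for all $E>0$. For $\beta>0$, the reverse cutoff rate $R_0^{(r)}(\beta)$ is the infimum of the $R_0\ge0$ with $D^*_e(E)\ge\beta(E-R_0)$ for all $E>0$.

**Definition 3** For $\mu,\lambda\in(0,1)$, let $\lambda_n^*(\mu)$ be the least type 2 error of a randomized test on $n$ letters with type 1 error at most $\mu$. The *sample size* is
$$n^*(\mu,\lambda)=\min\{n\ge1:\lambda^*_n(\mu)\le\lambda\}.$$

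Put $S(w)=\log(P(w)/Q(w))$ and $S_n=S(X^n)$. For complex $z$, let
$$Z_n(z)=\sum_{w\in\mathcal X^n}P(w)e^{zS(w)}.$$
For real $\theta>-1$, $\theta\neq0$, the Rényi divergence of order $1+\theta$ is $\theta^{-1}\log Z_n(\theta)$.

**Proposition 1** [1, Theorem 1 and Corollary 1] Let $\theta=\beta/(1-\beta)$. For $\beta<0$, we have $R_0^{(f)}(\beta)=\liminf(n\theta)^{-1}\log Z_n(\theta)$. If $\Lambda=\lim n^{-1}\log Z_n$ exists and is finite and differentiable on $\mathbb R$, then $R_0^{(r)}(\beta)=\Lambda(\theta)/\theta$ for $0<\beta<1$.

**Proposition 2** [4] Let $(P,Q)$ and $(P',Q')$ be pairs of distributions on finite sets. A channel taking $P$ to $P'$ and $Q$ to $Q'$ exists if and only if every randomized test between $P'$ and $Q'$ is matched, in both error probabilities, by one between $P$ and $Q$.

**Standing assumptions.** In Sections 3 and 4 and in the appendices, both sources have continuity rate $v$, $V=\sum v_k<\infty$, and $R_0^{(f)}(-1)>0$. The positive constants $C,c$, and those implied by $O(\cdot)$, depend only on the sources and $v$. The constant $\theta_0\in(0,\frac12]$ will be decreased finitely many times.

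Multiplying conditional probabilities gives
$$e^{-V}\le \frac{P(uw)}{P(u)P(w)}\le e^{V},\tag{1}$$
and likewise for $Q$. Fix an integer $K\ge\max(1,2V)$ with $|S(a)|\le K$ for all letters $a$. Then
$$|S(uw)-S(u)-S(w)|\le K,\qquad |S(w)|\le2K|w|.\tag{2}$$
So $\log Z_n(\theta)$ is additive in $n$ up to $K(1+|\theta|)$. By Fekete's lemma $\Lambda$ exists, and
$$|\log Z_n(\theta)-n\Lambda(\theta)|\le K(1+|\theta|).\tag{3}$$
The function $\Lambda$ is convex and vanishes at $-1$ and $0$. It is negative in between, because $\Lambda(-\frac12)=-\frac12R_0^{(f)}(-1)$. Let $I(x)=\sup_\theta\{\theta x-\Lambda(\theta)\}$. Exchanging the hypotheses replaces $S$ by $-S$ and $\Lambda(\theta)$ by $\Lambda(-1-\theta)$.

## 3 Quantiles of the Log-Likelihood Ratio

For real $\theta$, the twisted distribution on $\mathcal X^n$ is $\nu_n(w)=P(w)e^{\theta S(w)}/Z_n(\theta)$. We write $F\lesssim G$ for $F\le e^{C(1+|\theta|)}G$. The first lemma is proved in Appendix A.

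**Lemma 1** For all real $\theta,t$ and all $n\ge1$:

a) $\nu_n\{t\le S<t+1\}\lesssim n^{-1/2}$;

b) $\nu_n\{|S-t|\le7K\}\gtrsim n^{-1/2}\min(\nu_n\{S\le t\},\nu_n\{S\ge t\})$.

Let $m$ be a median of $S$ under $\nu_n$, and let $\theta$ range over a fixed bounded set. By b), each tail beyond $m$ shrinks by a factor $1+cn^{-1/2}$ over every step of length $14K+1$. Hence
$$\mathbb E_{\nu_n}e^{c|S-m|/\sqrt n}\le C.\tag{4}$$
With $h=c/\sqrt n$, (3) and (4) give $\Lambda(\theta+h)+\Lambda(\theta-h)-2\Lambda(\theta)\le C/n=o(h)$. Thus $\Lambda$ is differentiable (compare [10] for a single measure satisfying (1)). By Proposition 1, both the forward cutoff rates and the reverse cutoff rates with $\beta<1$ equal $\Lambda(\theta)/\theta$, where $\theta=\beta/(1-\beta)$.

**Lemma 2** Let $n=k+l$, let $S'_l$ be an independent copy of $S_l$, and put
$$\chi(t)=\Pr\{S_n>t\}-\Pr\{S_k+S_l'>t\}.$$
For $|\theta|\le\theta_0$, the function $e^{\theta t}|\chi(t)|/Z_n(\theta)$ has integral at most $C$ and supremum at most $Cn^{-1/2}$. Moreover, the conditional law of the next letter under $\nu_n$ satisfies
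$$\nu_n(a|w)=P(a|w)e^{O(|\theta|)}\qquad(|w|<n).\tag{5}$$

**Proof:** Fix a word $u$. Generate $W\sim P(\cdot|u)$ and $W'\sim P$ in $\mathcal X^l$ letter by letter, with a maximal coupling at each step. If the last $j$ generated letters agree, the two laws of the next letter are within a factor $e^{2v_j}$.

Dividing the joint law by the law of $W$ leaves a product of transition kernels. So, given all of $W$, the word $W'$ is still generated sequentially, and it copies the next letter with probability at least $e^{-2v_j}$. At the start, and after any disagreement, there is no further disagreement with probability at least $e^{-2V}$. Given $W$, the number of disagreements therefore has a geometric tail. The same holds given $W'$.

By (2), changing one letter changes $S$ by at most $6K$. If $t$ separates $S(W)$ from $S(W')$, there are thus at least $|S(W)-t|/6K$ disagreements. Using (1), we get
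$$|\Pr\{S(W)>t\}-\Pr\{S(W')>t\}|\le C\,\mathbb E e^{-c|S_l-t|}.\tag{6}$$

Apply (6) at $t-S(u)$ and average over $u\sim P$ in $\mathcal X^k$. By (1) and (2), this gives $|\chi(t)|\le C\,\mathbb Ee^{-c|S_n-t|}$. For $|\theta|\le c/2$ it follows that
$$e^{\theta t}|\chi(t)|/Z_n(\theta)\le C\,\mathbb E_{\nu_n}e^{-c|S-t|/2}.$$
The right side has bounded integral, and it is $O(n^{-1/2})$ by Lemma 1a).

Integrating (6) against $|\theta|e^{\theta t}$ gives $\mathbb Ee^{\theta S(W)}=Z_l(\theta)(1+O(|\theta|))$, uniformly in $u$. Taking $u=wa$ and using (2) yields (5). ∎

From now on $z=\theta+i\xi$. For $|\theta|\le\theta_0$, integration by parts gives
$$Z_n(z)-Z_k(z)Z_l(z)=z\int e^{zt}\chi(t)\,dt=O(|z|)\,Z_n(\theta).\tag{7}$$
So (3) improves to
$$|\log Z_n(\theta)-n\Lambda(\theta)|\le C|\theta|\qquad(\theta\in\mathbb R).\tag{8}$$

The next lemma is the main estimate. It is proved in Appendix B.

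**Lemma 3** There is $\sigma>0$ such that, for $|\theta|,|\theta'|\le\theta_0$ and $|\xi|\le c/\sqrt n$,
$$\Lambda'(\theta)-\Lambda'(\theta')=(\theta-\theta')\big(\sigma^2+O(|\theta|+|\theta'|)\big),\tag{9}$$
$$Z_n(z)=\exp\{n\Lambda(\theta)+i\xi n\Lambda'(\theta)-\tfrac12n\sigma^2\xi^2+O(|z|)\}.\tag{10}$$

Write $\bar\Phi=1-\Phi$ and $M(A)=e^{A^2/2}\bar\Phi(A)$. On $[0,\infty)$, $M(A)$ decreases, $AM(A)$ increases, and $M(A)$ is of order $1/(1+A)$.

**Lemma 4** For $0<\theta\le\theta_0$, $x=\Lambda'(\theta)$ and $n\ge2$,
$$\Pr\{S_n>nx\}=e^{-nI(x)}\big[M(\theta\sigma\sqrt n)+O(n^{-1/2})\big].$$

**Proof:** Define
$$\varphi_n(\xi)=Z_n(z)e^{-n\Lambda(\theta)-i\xi nx},\qquad g_n(\xi)=e^{-n\sigma^2\xi^2/2},\qquad e_n=(\varphi_n-g_n)/z.$$
By (3), $|\varphi_n|\le C$. Split $n=k+l$ with $k=\lfloor n/2\rfloor$, so that $n/3\le k,l\le2n/3$. Let $\psi(t)=e^{\theta(nx+t)-n\Lambda(\theta)}\chi(nx+t)$ and $\hat\psi(\xi)=\int e^{i\xi t}\psi(t)dt$. By (7),
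$$e_n=\varphi_ke_l+g_le_k+\hat\psi.\tag{11}$$
Lemma 2 and Plancherel's theorem give $|\hat\psi|\le C$ and $\|\hat\psi\|_2\le Cn^{-1/4}$. We work on $|\xi|\le\xi_0$, for a small constant $\xi_0$.

*Low frequencies.* By (10), $e_n$ is uniformly bounded where $n\xi^2\le c^2$, which includes $n=1$. By (11), a bound on the range $n\xi^2\le R$ gives a bound on the range $n\xi^2\le3R/2$. So $e_n$ is uniformly bounded on every such range.

*High frequencies.* Fix $R\ge1$ with $e^{-\sigma^2R/2}\le\frac18$. For small $\theta_0,\xi_0$, the previous step gives $|\varphi_n|\le\frac14$ when $R\le n\xi^2\le3R$. Since $|\varphi_n|\le|\varphi_k||\varphi_l|+C|z|$, induction extends this to all $n\xi^2\ge R$.

Use the low-frequency bound where $n\xi^2\le3R$, and (11) elsewhere. In $L^2[-\xi_0,\xi_0]$ we obtain
$$\|e_n\|_2\le\tfrac14(\|e_k\|_2+\|e_l\|_2)+Cn^{-1/4}.$$
As $3^{1/4}<2$, induction gives $\|e_n\|_2\le Cn^{-1/4}$. The norms of $g_n$ and $\varphi_n$ obey the same bound. By the Cauchy–Schwarz inequality,
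$$\int_{-\xi_0}^{\xi_0}|\varphi_ke_l+g_le_k|\,d\xi\le Cn^{-1/2}.\tag{12}$$

*Inversion.* Let
$$T(t)=e^{\theta(nx+t)-n\Lambda(\theta)}\Pr\{S_k+S_l'>nx+t\}.$$
Then $T(t)=\int_{y>t}e^{-\theta(y-t)}\,\pi(dy)$ for a measure $\pi$ which, by Lemma 1a), gives mass $O(n^{-1/2})$ to unit intervals. Let $T_0$ be the same integral with $\pi$ replaced by the centered normal law of variance $n\sigma^2$.

We have $\theta T\le Cn^{-1/2}$. For $0\le h\le1$ we also have $T(t)-e^{-\theta h}T(t+h)=O(n^{-1/2})$. Hence $|T(t)-T(0)|\le C(1+|t|)n^{-1/2}$, and likewise for $T_0$.

The Fourier transform of $T-T_0$ is $(\varphi_k\varphi_l-g_n)/z=\varphi_ke_l+g_le_k$. Average $T-T_0$ against the probability density proportional to $t^{-4}\sin^4(\xi_0t/4)$. This density has a finite first moment, and its transform is supported in $[-\xi_0,\xi_0]$. By (12), $T(0)-T_0(0)=O(n^{-1/2})$.

Finally, $T_0(0)=M(\theta\sigma\sqrt n)$ and $e^{nI(x)}\Pr\{S_n>nx\}=T(0)+\psi(0)$, where $\psi(0)=O(n^{-1/2})$. ∎

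Set $\gamma(p)=\frac12\Phi^{-1}(p)^2$. For real $y>0$, define
$$t_y(\mu)=\inf_{\theta>0}\frac{y\Lambda(\theta)+\gamma(\mu)}{\theta}\quad(\mu\ge\tfrac12),\qquad t_y(\mu)=\sup_{\theta<0}\frac{y\Lambda(\theta)+\gamma(\mu)}{\theta}\quad(\mu\le\tfrac12).$$
Equivalently, $t_y(\mu)/y$ is the right, respectively left, endpoint of the interval $\{x:I(x)\le\gamma(\mu)/y\}$. It is nondecreasing in $\mu$. We call $t$ a *$\mu$-quantile* of $S_n$ if $\Pr\{S_n<t\}\le\mu\le\Pr\{S_n\le t\}$.

**Lemma 5** For all $n\ge1$ and $\mu\in(0,1)$, every $\mu$-quantile $t$ of $S_n$ satisfies $|t-t_n(\mu)|\le C$.

**Proof:** Both numbers lie in $[-2Kn,2Kn]$, so we may take $n$ large. Lemmas 1–3 hold for both signs of $\theta$. Hence Lemma 4 and the arguments below apply to $-S$ as well. Put $r=\gamma(\mu)$.

*a) $r\le\varepsilon n$, for a small constant $\varepsilon$.* Write $\tau(A)=t_n(\Phi(A))$. For $0<A\le2\sqrt{2\varepsilon n}$, we have $\tau(A)=nx$, where $x=\Lambda'(\theta)$ and $nI(x)=A^2/2$. By (9), $A=\theta\sigma\sqrt n(1+O(\theta))$. Thus $\tau'(A)=A/\theta\le C\sqrt n$, and Lemma 4 gives
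$$\Pr\{S_n>\tau(A)\}=\bar\Phi(A)\big(1+O((1+A)/\sqrt n)\big).$$

On $[-1,\infty)$, the derivative of $-\log\bar\Phi$ at $A$ is at least $c\max(1,A)$. So this probability lies strictly between the two values $\bar\Phi(A\pm C_1/\sqrt n)$, for a constant $C_1$. Passing to $-S$ gives the same conclusion for $\Pr\{S_n\ge\tau(A)\}$ when $A<0$, together with the same bound on $\tau'$.

Now let $A=\Phi^{-1}(\mu)$. Choose nonzero $A_-<A<A_+$ at distances between $C_1/\sqrt n$ and $2C_1/\sqrt n$ from $A$. Then
$$\Pr\{S_n>\tau(A_+)\}<1-\mu<\Pr\{S_n\ge\tau(A_-)\}.$$
Hence $t$ lies in $[\tau(A_-),\tau(A_+)]$, an interval of bounded length containing $t_n(\mu)$.

*b) $r>\varepsilon n$.* By symmetry assume $\mu>\frac12$, and put $p=1-\mu$. Then $p$ is of order $e^{-r}/\sqrt r$, and $p\le e^{-r}/2$.

For the upper bound, choose $\theta>0$ with $(n\Lambda(\theta)+r)/\theta\le t_n(\mu)+1$. Since $|\Lambda(\theta)|\le2K\theta$, this forces $\theta\ge r/(5Kn)\ge\varepsilon/(5K)$. Constant factors, and the factor $\sqrt{r/n}$, can therefore be absorbed in $e^{C\theta}$. By (3) and Lemma 1a),
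$$n^{-1/2}e^{-r-C\theta}\le p\le\Pr\{S_n\ge t\}\le n^{-1/2}e^{n\Lambda(\theta)-\theta t+C\theta}.$$
This gives $t\le t_n(\mu)+C$.

For the lower bound, put $s=t+7K+1$. If $S\le s$ throughout $\mathcal X^n$, letting $\theta\to\infty$ in (3) gives $t_n(\mu)\le s+K$. Otherwise $\nu_n\{S\ge s\}\to1$ as $\theta\to\infty$. At $\theta=\varepsilon/(4K)$ this probability is at most $e^{\varepsilon n}p\le\frac12$. So it equals $\frac12$ for some $\theta\ge\varepsilon/(4K)$. For that $\theta$, Lemma 1b) gives
$$Cn^{-1/2}e^{-r}\ge p\ge\Pr\{|S_n-s|\le7K\}\ge n^{-1/2}e^{n\Lambda(\theta)-\theta t-C\theta}.$$
Therefore $t\ge t_n(\mu)-C$. ∎

## 4 Sample Size Under Summable Memory

Let $x_0=\Lambda'(-1)$ and $x_1=\Lambda'(0)$. By convexity, $x_0<0<x_1$. The next lemma converts quantiles into error probabilities.

**Lemma 6** There is $n_0$ such that the following hold for $n\ge n_0$ and all $\mu\in(0,1)$.

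a) If $t_n(\mu)\ge nx_0/2$, then $\lambda_n^*(\mu)<\frac12$ and $\gamma(\lambda^*_n(\mu))=\gamma(\mu)+t_n(\mu)+O(1)$.

b) If $t_n(\mu)<nx_0/2$, then $\lambda^*_n(\mu)>\mu$.

c) For real $y>0$ and $k\ge0$, if $t_y(\mu)\ge yx_0/2$, then $t_{y+k}(\mu)\ge t_y(\mu)+ck$.

**Proof:**

a) Write $\lambda=\lambda_n^*(\mu)$ and $x=t_n(\mu)/n$. The Neyman–Pearson test accepts when $S>t$, rejects when $S<t$, and randomizes at $t$. Here $t$ is a $\mu$-quantile of $S$ under $P$, and $-t$ is a $\lambda$-quantile of $-S$ under $Q$. Put $x_2=\Lambda'(\theta_0/2)$ and $x_3=\Lambda'(\theta_0)$. By (9), $x_1<x_2<x_3$. The function $I$ is finite and Lipschitz on $[x_0,x_3]$.

Suppose first that $x\le x_2$. Then $\gamma(\mu)=nI(x)$. Apply Lemma 5 under both hypotheses. It shows that an endpoint $x'$ of the interval $\{s:s+I(s)\le\gamma(\lambda)/n\}$ satisfies $x'=x+O(1/n)$, and that $x'\le x_0$ if $\lambda\ge\frac12$. For large $n$ we have $x'\in(x_0,x_3)$. Hence $\lambda<\frac12$ and
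$$\gamma(\lambda)=n(x'+I(x'))=nx+\gamma(\mu)+O(1).$$

Suppose next that $x>x_2$. Then $p=1-\mu<\frac12$ and $\gamma(p)=\gamma(\mu)\ge nI(x_2)\ge cn$. Let $t'$ be a $(1-p/2)$-quantile of $S_n$. The test accepts only where $S\ge t$, and it accepts $P$-mass at least $p/2$ where $S\le t'$. So
$$\tfrac12pe^{-t'}\le\lambda\le pe^{-t}.$$
Since $M$ decreases, $\gamma(p/2)\le\gamma(p)+\log2$. The map $r\mapsto\inf_{\theta>0}(n\Lambda(\theta)+r)/\theta$ is concave with values in $[0,2Kn]$, so its slope is bounded for $r\ge cn$. By Lemma 5, both $t$ and $t'$ equal $nx+O(1)$. Therefore $\log(p/\lambda)=nx+O(1)$.

In particular $\lambda<p$, and the ratio of $\log(1/\lambda)$ to $\log(1/p)$ is bounded. The claim now follows from the standard estimate
$$\gamma(p)=\log(1/p)-\tfrac12\log(1+\log(1/p))+O(1)\qquad(0<p\le\tfrac12).\tag{13}$$

b) Choose $\mu_0<\frac12$ with $t_n(\mu_0)=nx_0/2$. Then $\mu<\mu_0$. By a), $\gamma(\lambda^*_n(\mu_0))<\gamma(\mu_0)$ for large $n$. So $\lambda_n^*(\mu)\ge\lambda_n^*(\mu_0)>\mu_0>\mu$.

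c) For $\mu\ge\frac12$, use $\Lambda(\theta)/\theta\ge x_1$ for $\theta>0$. For $\mu<\frac12$, the supremum defining $t_y(\mu)$ is attained at a $\theta<0$ with $\Lambda'(\theta)=t_y(\mu)/y\ge x_0/2$. Such $\theta$ are bounded away from $-1$, so $\Lambda(\theta)/\theta\ge c$. Use the same $\theta$ for $y+k$. ∎

**Theorem 1 (Sample size formula).** Let two finite-alphabet sources have a summable continuity rate, and let $R_0^{(f)}(-1)>0$. For $0<\lambda\le\mu$ with $\mu+\lambda<1$, put $r=\frac12\Phi^{-1}(\mu)^2$, $E=\frac12\Phi^{-1}(\lambda)^2$, and
$$N(\mu,\lambda)=\begin{cases}\displaystyle\inf_{\beta<0}\ \frac{E-r/\beta}{R_0^{(f)}(\beta)},&\mu\le\frac12,\\[3mm]\displaystyle\sup_{0<\beta<1}\frac{E-r/\beta}{R_0^{(r)}(\beta)},&\mu>\frac12.\end{cases}$$
There is a constant $C$, independent of $\mu$ and $\lambda$, such that
$$|n^*(\mu,\lambda)-N(\mu,\lambda)|\le C.$$
For $\lambda>\mu$, the same holds with the hypotheses, and the two errors, exchanged.

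**Proof:** We have $\lambda<\frac12$ and $E\ge r$. With $\theta=\beta/(1-\beta)$, the fraction defining $N$ is at most $y$ exactly when
$$\frac{y\Lambda(\theta)+r}{\theta}\ge E-r.$$
The range $\beta<0$ corresponds to $-1<\theta<0$, and the range $0<\beta<1$ to $\theta>0$. For $\theta\le-1$ the left side is nonpositive. Consequently,
$$y>N\ \Rightarrow\ t_y(\mu)\ge E-r,\qquad\quad t_y(\mu)>E-r\ \Rightarrow\ y\ge N.\tag{14}$$

*1. Forward part: $n^*\le N+C$.* Take $y=N+1$. By (14) and Lemma 6c), every $n\ge y$ satisfies $t_n(\mu)\ge E-r+c(n-y)$. If $n\ge n_0$ and $n-y$ exceeds a large constant, Lemma 6a) gives $\lambda_n^*(\mu)<\frac12$ and $\gamma(\lambda_n^*(\mu))\ge E$. This means that $\lambda_n^*(\mu)\le\lambda$.

*2. Converse part: $n^*\ge N-C$.* Let $n=\max(n^*,n_0)$. Letters may be ignored, so $\lambda^*_n(\mu)\le\lambda\le\mu$. Lemma 6b) gives $t_n(\mu)\ge nx_0/2$, and Lemma 6a) then gives $t_n(\mu)\ge E-r-C$. By Lemma 6c), $t_{n+k}(\mu)>E-r$ for a constant $k$. By (14), $n+k\ge N$. ∎

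**Corollary 1** Consider two pairs of sources, each satisfying the hypotheses of Theorem 1. Let $\kappa$ be the infimum of the ratio of a cutoff rate of the first pair to the same cutoff rate of the second. The infimum runs over $\beta<1$, $\beta\ne0$, and both orders of the hypotheses. Let $k(n)$ be the largest $k\ge0$ such that a single channel turns $n$ letters of the first pair into $k$ letters of the second, exactly and under both hypotheses. Then $k(n)=\kappa n+O(1)$.

**Proof:** Use subscripts for the two pairs. The ratios are the values of $\Lambda_1/\Lambda_2$, so it suffices to consider $\theta\ge-\frac12$ in both orders. There the cutoff rates $\Lambda_j(\theta)/\theta$ are bounded above and away from zero. Hence $\kappa>0$.

Data processing for Rényi divergences, together with (8), gives $k(n)\Lambda_2(\theta)/\theta\le n\Lambda_1(\theta)/\theta+C$. So $k(n)\le\kappa n+C$.

In the other direction, $N_1\le N_2/\kappa$, so Theorem 1 gives $n_1^*\le n_2^*/\kappa+C$. A test with one error equal to zero is trivial, by positivity. Proposition 2 therefore gives $k(n)\ge\kappa n-C$. ∎

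**Observations:**

**A.** For fixed $\mu$, Lemma 6a), (9) and (13) give
$$-\log\lambda^*_n(\mu)=nx_1+\sigma\sqrt n\,\Phi^{-1}(\mu)+\tfrac12\log n+O(1).$$
Thus Strassen's expansion [18], including its bounded remainder, holds for every pair covered by Theorem 1.

**B.** Positivity cannot simply be dropped. Let $\mathbf X$ be constant and let $\bar{\mathbf X}$ be fair coin flips. The cutoff rates equal $\log2$, and $n^*(\frac12,\lambda)=\lceil\log_2(1/(2\lambda))\rceil$. By (13), $n^*-N$ is unbounded.

## 5 Sample Size Under Non-Summable Memory

The exponents of a source with fading memory cannot distinguish one record of length $2n$ from two independent records of length $n$. When the memory is not summable, the sample size can.

**Theorem 2 (Sharpness of the threshold).** Let $v$ be nonnegative and nonincreasing, with $\sum v_k=\infty$. There are two pairs of stationary ergodic sources on $16$ letters, all with continuity rate $v$, such that:

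a) the two pairs have the same forward and reverse cutoff rates, in both orders of the hypotheses, and the forward rates are positive;

b) their sample sizes satisfy $\sup_{\mu,\lambda}|n_1^*(\mu,\lambda)-n_2^*(\mu,\lambda)|=\infty$.

**Proof:** Replace $v_k$ by $\min(v_k,1/(k+1))$. By Cauchy's condensation test, the sum still diverges. Put $b_k=v_k/8$ and $a_k=b_{k-1}-b_k$, so that $\sum_{k>i}a_k=b_i$.

*1. A pair on four letters.* The letters are pairs of bits $(U_i,Y_i)$. Under $P$, all bits are independent Bernoulli$(\frac34)$. Under $Q$, the $U_i$, $i\in\mathbb Z$, are independent Bernoulli$(\frac14)$. Given them, the $Y_i$ are independent, with
$$\Pr\{Y_i=1\mid U\}=\tfrac14+\sum_{k\ge1}a_kU_{i-k}\in[\tfrac14,\tfrac38].$$

Let $w$ consist of the letters at times $1,\dots,i$, with first components $u_1,\dots,u_i$. Under $Q$ and given $w$, the next two bits are independent. The second equals $1$ with probability
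$$y(w)=y_0(w)+\sum_{k>i}a_kQ\{U_{i+1-k}=1\mid w\},\qquad y_0(w)=\tfrac14+\sum_{k\le i}a_ku_{i+1-k}.$$
For any word $w'$, both $y(w)$ and $y(w'w)$ lie in $[y_0(w),y_0(w)+b_i]$. So $Q$ has continuity rate $4b=v/2$.

Flipping one unobserved $U_j$ changes the conditional probability of $w$ by a factor of at most $\prod(1+4a_k)\le e^{1/2}<3$. Each posterior probability above is therefore at most $\frac12$, and
$$y(w)\le y_0(w)+b_i/2.\tag{15}$$

*2. Its divergence.* Let $d_n$ be the Kullback–Leibler divergence of $P$ from $Q$ on $n$ letters. Let $\ell(y)$ be the divergence of Bernoulli$(\frac34)$ from Bernoulli$(y)$. On $[\frac14,\frac12]$, $\ell'\le-1$ and $\ell''$ is bounded. By the chain rule,
$$d_{i+1}-d_i=\ell(\tfrac14)+\mathbb E_P\,\ell(y(w)).$$
Define $D=\ell(\frac14)+\mathbb E_P\,\ell(\frac14+\sum_ka_kU_{-k})$. Equivalently, $D=\ell(\frac14)+\mathbb E_P\,\ell(y_0(w)+B)$, where $B\in[0,b_i]$ is independent of $w$ and has mean $3b_i/4$. By (15) and Taylor's formula,
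$$b_i/4-Cb_i^2\le d_{i+1}-d_i-D\le Cb_i.$$
Since $\sum b_i=\infty$ and $\sum b_i^2<\infty$, we conclude that
$$d_n/n\to D,\qquad d_n-nD\to\infty.\tag{16}$$

*3. The two pairs.* The first pair reads $(P,Q)$ two letters at a time. The second runs two independent copies side by side. All four sources have continuity rate $v$. They are stationary codings of independent sequences, hence ergodic. The bits $U_i$ alone make the forward cutoff rates positive.

Identify both sample spaces with pairs $(u,w)$ of words of length $n$. The null laws coincide. The alternative laws are $Q(uw)$ and $Q(u)Q(w)$, which are within a factor $\exp\sum_{k<n}v_k=e^{o(n)}$. So $D_e$ and $D_e^*$ agree for the two pairs, in either order of the hypotheses. This proves a).

Suppose that $n_1^*-n_2^*$ were bounded. By Proposition 2, $n+C$ letters of either pair would simulate $n$ letters of the other. The increments of $d_n$ are bounded, so data processing would give $|d_{2n}-2d_n|\le C$. Iterating gives $|d_n-2^{-j}d_{2^jn}|\le C$, and hence $|d_n-nD|\le C$. This contradicts (16). ∎

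## 6 Numerical Examples

**Example 1** *Gaussian memoryless sources:* This pair lies outside Theorem 1, but it explains the function $\gamma$. For means $\pm m$ and unit variance, $R_0^{(f)}(\beta)=2m^2/(1-\beta)$ [1, Example 2]. For $\lambda\le\mu<\frac12$, the formula gives $N=(\sqrt r+\sqrt E)^2/(2m^2)$. A direct calculation shows that $n^*=\lceil N\rceil$.

**Example 2** *Binary memoryless sources:* Test $(\frac34,\frac14)$ against $(\frac14,\frac34)$ with $\lambda=\mu$. The majority vote is optimal, and $N=\gamma(\mu)/\log(2/\sqrt3)$. The last row shows the first-order prediction, which uses $\log(1/\mu)$ in place of $\gamma(\mu)$.

| $\mu=\lambda$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---|---|---|---|
| $n^*$ | 7 | 19 | 33 | 49 |
| $N$ | 5.7 | 18.8 | 33.2 | 48.1 |
| first order | 16.0 | 32.0 | 48.0 | 64.0 |

## 7 Conclusions

Fix a nonincreasing continuity rate, and consider the pairs of positive finite-alphabet sources with that rate and nonzero forward cutoff rates. Throughout this class, the cutoff rates determine the sample size of randomized tests up to an additive constant if and only if the rate is summable. In the summable case they also determine, up to a constant, how many observations of one testing problem can be simulated from another.

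Our constant depends on the sources, and we have not made it explicit. The exact growth of the discrepancy for a given non-summable rate remains open.

## Appendix A: Properties of the Twisted Distribution

**Proof of Lemma 1:** Write $\nu(w)=\nu_{|w|}(w)$, and let $\approx$ mean both $\lesssim$ and $\gtrsim$. By (1) and (2), $\nu(uw)\approx\nu(u)\nu(w)$.

A *double word* is a pair $\omega=(w,w')$ of words of equal length, possibly empty. Put $\pi(\omega)=\nu(w)\nu(w')$ and $\Delta(\omega)=S(w)-S(w')$. With $J=4K$, the function $\Delta$ is additive under concatenation up to $J$, and adding a letter at either end changes it by at most $J$. Define three classes of double words:

- $\mathcal R$: those with $|\Delta|\le J$;
- $\mathcal F$: those whose prefixes all have $\Delta\ge-J$;
- $\mathcal B$: those whose suffixes all have $\Delta\ge-J$.

A bar denotes the exchange of $w$ and $w'$, which preserves $\pi$ and negates $\Delta$. For $\frac12\le s<1$, let $G(\mathcal A)=\sum_{\omega\in\mathcal A}\pi(\omega)s^{|\omega|}$. The set of all double words has $G=1/(1-s)$. We claim that
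$$G(\mathcal B)G(\mathcal F)\approx G(\mathcal R)G(\mathcal F)\approx G(\mathcal B)G(\mathcal R)\approx\frac1{1-s}.\tag{17}$$

*Lower bounds.* Cutting $\omega$ after a prefix that minimizes $\Delta$ writes it as a word of $\bar{\mathcal B}$ followed by a word of $\mathcal F$. If $\Delta(\omega)\ge0$, cutting after the longest prefix with $\Delta\le0$ writes it as a word of $\mathcal R$ followed by a word of $\mathcal F$. If $\Delta(\omega)<0$, the same holds with $\bar{\mathcal F}$. The third bound is the mirror image of the second.

*Upper bounds.* Since $\Lambda$ is not linear, $\Delta$ is unbounded. Fix a double word $\zeta$ with $\Delta(\zeta)\ge10J$. Then $\pi(\zeta)\gtrsim1$.

Map $(\omega_1,\omega_2)$ to $\omega_1\zeta\omega_2$, where $\omega_2\in\mathcal F$ and $\omega_1$ ranges over one of the classes $\bar{\mathcal B}$, $\mathcal R$. Suppose that one image arises from first factors of lengths $k$ and $k'\ge k+|\zeta|$. The segment between positions $k$ and $k'$ is $\zeta$ followed by a prefix of a word of $\mathcal F$, so it has $\Delta\ge8J$. But it has $\Delta\le J$ if the first factors lie in $\bar{\mathcal B}$, and $\Delta\le3J$ if they lie in $\mathcal R$. So the map is at most $|\zeta|$-to-one.

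Summing weights gives the first two upper bounds. The third is again a mirror image. This proves (17).

*Part a).* Let $u_n$ be the $\pi$-mass of the words of length $n$ in $\mathcal R$. By (17),
$$\sum_nu_ns^n=G(\mathcal R)\approx(1-s)^{-1/2}.\tag{18}$$
Let $q_n=\max_t\nu_n\{t\le S<t+1\}$. Clearly $u_n\lesssim q_n$. Conditioning on a suffix gives $q_{n'}\lesssim q_n$ for $n'\ge n$.

For $n'\ge2n$, cut a word into two blocks of length $n$ and a remainder. With $p_j=\nu_n\{j\le S<j+1\}$, we get
$$q_{n'}\lesssim\max_i\sum_jp_jp_{i-j}\le\sum_jp_j^2\le u_n.$$
Taking $s=1-1/(2n)$ in (18) now gives $nq_n\lesssim\sqrt n$, which is a).

*Part b).* Take $s=1-1/H$ in (18), with $H\ge2$. Bound the terms below $n$ by a), and the others by $q_n$. This gives $\sqrt H\le B(\sqrt n+Hq_n)$, where $1\le B\lesssim1$. Choosing $H=4B^2n$ yields $q_n\gtrsim n^{-1/2}$.

Let the interval $[x,x+1)$ attain $q_n$, and suppose that $x\le t$. The double words with $S(w)\ge t$ and $S(w')\in[x,x+1)$ have total mass $q_n\nu_n\{S\ge t\}$. Write each as $(uy,u'y')$, where $(u,u')$ is the shortest prefix with $\Delta\ge t-x-1$. Then $|\Delta(u,u')-(t-x)|\le J$, and (2) gives $|S(uy')-t|\le7K$.

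The map $(uy,u'y')\mapsto(uy',u'y)$ is injective, because the cut can be read from the image. It also preserves $\pi$ up to $\approx$. Therefore
$$q_n\,\nu_n\{S\ge t\}\lesssim\nu_n\{|S-t|\le7K\}.$$
If $x>t$, argue in the same way with $S(w)\le t$ and the shortest prefix having $\Delta\le t-x$. ∎

## Appendix B: Properties of $Z_n(z)$

**Proof of Lemma 3:** We may enlarge $v$ so that it is positive. Let $P^L$ be the source whose next-letter law after $w$ is $P(\cdot|w^-)$, where $w^-$ consists of the last $\min(L,|w|)$ letters of $w$. Define $Q^L$ likewise. Put
$$F_z^L(w)=P^L(w)^{1+z}Q^L(w)^{-z},\qquad Z_n^L(z)=\sum_{w\in\mathcal X^n}F^L_z(w).$$
Then $Z_n^L=Z_n$ for $L\ge n$. We use the scales $L=L_0,2L_0,4L_0,\dots$, where $L_0$ is a large constant. Since $v$ is nonincreasing and summable, $Lv_L\to0$, and the sum of $Lv_L$ over these scales is at most $2V$.

*1. One scale.* Let $|\theta|\le\theta_0$ and $|\xi|\le c/\sqrt L$. Cut a word into $m=\lceil n/(2L)\rceil$ blocks $y_1,\dots,y_m$ of length $2L$, the last possibly shorter. Let $y_0$ be empty. Under the law proportional to $F^L_\theta$, the blocks form a Markov chain.

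The factor of $F_\theta^L$ contributed by block $j$ is within a constant factor of $P(y_j)e^{\theta S(y_j)}$, because $\sum_{i<2L}v_{\min(i,L)}\le2V$. Consequently, the total weight of all later blocks depends on $y_j$ only through a bounded factor. For a constant $\delta\in(0,1)$, the transition probabilities thus satisfy
$$\delta\,\nu_{|y_j|}(y_j)\le\Pr\{y_j\mid y_{j-1}\}\le\delta^{-1}\nu_{|y_j|}(y_j).\tag{19}$$

Let $A_j$ and $B_j$ be the contributions of block $j$ to $\log(P^L/Q^L)$ and to $\log F^{2L}_z-\log F_z^L$. Both are functions of $(y_{j-1},y_j)$. Since $A_j=S(y_j)+O(1)$, (4) and (19) provide real numbers $m_j=O(L)$ with
$$\mathbb E\big[|A_j-m_j|\ \big|\ y_{j-1}\big]\le C\sqrt L.\tag{20}$$

Next, $B_j=\sum_if_i+O(|z|Lv_L)$. Here $f_i$ is the log-ratio of the $P^{2L}$- and $P^L$-conditional probabilities of the letter that follows the first $i$ letters of the block. We have $|f_i|\le v_L$. Under $P^L$, the conditional mean of $e^{f_i}$ is $1$, so that of $f_i$ is $O(v_L^2)$.

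Fix $y_{j-1}$ and draw $y_j$ from $\nu_{|y_j|}$. By (5), its next-letter laws are within a factor $\exp O(|\theta|+v_{\min(i,L)})$ of those of $P^L$. The conditional means of the $f_i$ therefore sum to $O(v_L(1+L|\theta|))$. The remaining martingale has $L^2$ norm $O(v_L\sqrt L)$. Since $B_j$ is bounded, (19) gives
$$\mathbb E\big[|e^{B_j}-1|\ \big|\ y_{j-1}\big]\le\eta,\qquad\eta=Cv_L(\sqrt L+L|\theta|).\tag{21}$$

For a complex parameter $s$, put
$$h_j=e^{i\xi(A_j-m_j)}\big(1+s(e^{B_j}-1)\big),\qquad H(s)=\mathbb E\prod_{j=1}^mh_j.$$
Then $Z_n^L(z)$ and $Z_n^{2L}(z)$ equal $H(0)$ and $H(1)$, each multiplied by $Z_n^L(\theta)e^{i\xi\sum m_j}$. If $c$ is small and $|s|\le\delta/(16\eta)$, then (20) and (21) give $\mathbb E[|h_j-1|\mid y_{j-1}]\le\delta/8$. Choose $L_0$ so large that this disc contains $s=1$ for all $L\ge L_0$.

We evaluate $H(s)$ backwards from the last block. Suppose that a function $u$ of $y_j$ satisfies $|u|\le\frac12$, and let $\bar u$ be its mean under $\nu_{|y_j|}$. By the lower bound in (19),
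$$\Big|\mathbb E[h_j(1+u)\mid y_{j-1}]-(1+\delta\bar u)\Big|\le\frac{1-\delta}2+\frac{3\delta}{16}\le\frac12|1+\delta\bar u|.$$
So this conditional expectation equals $(1+\delta\bar u)(1+u')$, where $u'$ is a function of $y_{j-1}$ with $|u'|\le\frac12$.

Starting from $u=0$, we express $H(s)$ as a product of $m+1$ factors, each within $\frac12$ of $1$. The factors are analytic in $s$, continuous in $\xi$, and real when $\xi=0$ and $s$ is real. Hence $H$ has a logarithm with the same three properties, and $|\log H|\le2m$.

It follows that $Z_n^L$ and $Z_n^{2L}$ have no zeros in the rectangle $|\theta|\le\theta_0$, $|\xi|\le c/\sqrt L$. Take their logarithms to be real on the real axis, and put $D_L=\log Z_n^{2L}-\log Z_n^L$. For $L<n$ we have $m\le n/L$, and the Schwarz lemma in $s$ gives
$$|D_L(z)|\le Cm\eta\le Cnv_L(L^{-1/2}+|\theta|).\tag{22}$$
At the first scale we also obtain $|\log Z_n^{L_0}(z)|\le Cn$, for every $n$.

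*2. Summing the scales.* On the rectangle of half the size, Cauchy's estimates and (22) give
$$|D_L''(z)|\le Cnv_L(\sqrt L+L|\theta|),\qquad|D_L'''(z)|\le CnLv_L(1+\sqrt L|\theta|).$$
Use the first bound when $|z|\ge L^{-1/2}$, and integrate the second otherwise. In both cases,
$$|D_L''(z)-D_L''(0)|\le CnLv_L|z|.$$
The function $\log Z_n^{L_0}$ has third derivative $O(n)$. Now sum over the scales $L<n$, and decrease $\theta_0$ and $c$. We find that $\Lambda_n=\log Z_n$ is analytic for $|\theta|\le\theta_0$, $|\xi|\le c/\sqrt n$, and that there
$$|\Lambda_n''(z)-\Lambda_n''(0)|\le Cn|z|.\tag{23}$$

*3. Passing to the limit.* By (4), $|Z_n(z)|\ge Z_n(\theta)/2$ on this rectangle if $c$ is small. So (7) gives $\Lambda_{2n}-2\Lambda_n=O(|z|)$ on the rectangle for $2n$. After halving $\theta_0$, Cauchy's estimates yield
$$|\Lambda_{2n}'(\theta)-2\Lambda_n'(\theta)|\le C(1+|\theta|\sqrt n),\qquad|\Lambda''_{2n}(0)-2\Lambda_n''(0)|\le C\sqrt n.$$

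Divide by $2n$ and sum along $n,2n,4n,\dots$. Along this sequence, $\Lambda'_k/k$ converges uniformly, necessarily to $\Lambda'$. Also $\Lambda_k''(0)/k$ converges to a number $\sigma^2$, and
$$\Lambda_n'(\theta)=n\Lambda'(\theta)+O(1+|\theta|\sqrt n),\qquad\Lambda_n''(0)=n\sigma^2+O(\sqrt n).\tag{24}$$

Integrating (23) from $\theta'$ to $\theta$ and taking the limit gives (9). In particular $\sigma^2=\Lambda''(0)$, which does not depend on the starting value of $n$. Lemma 1a) at $\theta=0$ gives $\operatorname{Var}S_n\ge cn$ for large $n$, so $\sigma>0$.

Finally, expand $\Lambda_n(\theta+i\xi)$ to second order about $\theta$, and use (8), (23) and (24). The total error is
$$O\big(|\theta|+|\xi|(1+|\theta|\sqrt n)+\xi^2(\sqrt n+n|z|)\big)=O(|z|).$$
This is (10). ∎

## References

[1] F. Alajaji, P.-N. Chen and Z. Rached, "Csiszár's cutoff rates for the general hypothesis testing problem," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

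[2] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

[3] L. E. Baum and T. Petrie, "Statistical inference for probabilistic functions of finite state Markov chains," *Ann. Math. Statist.*, vol. 37, 1966.

[4] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[5] X. Bressaud, R. Fernández and A. Galves, "Decay of correlations for non Hölderian dynamics. A coupling approach," *Electron. J. Probab.*, vol. 4, 1999.

[6] I. Csiszár, "Generalized cutoff rates and Rényi's information measures," *IEEE Trans. Inform. Theory*, vol. 41, 1995.

[7] A. Dembo, J. Ding and F. Gao, "Persistence of iterated partial sums," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[8] W. Doeblin and R. Fortet, "Sur des chaînes à liaisons complètes," *Bull. Soc. Math. France*, vol. 65, 1937.

[9] X. Fan, I. Grama and Q. Liu, "Sharp large deviation probabilities for sums of independent bounded random variables," arXiv:1206.2501.

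[10] Y. Heurteaux, "Estimations de la dimension inférieure et de la dimension supérieure des mesures," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 34, 1998.

[11] M. Jirak, "A Berry–Esseen bound with (almost) sharp dependence conditions," *Bernoulli*, vol. 29, 2023.

[12] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific J. Math.*, vol. 9, 1959.

[13] X. Mu, L. Pomatto, P. Strack and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, vol. 89, 2021.

[14] A. Pensia, V. Jog and P.-L. Loh, "The sample complexity of simple binary hypothesis testing," *Proc. Conf. Learning Theory*, 2024.

[15] E. Rio, "Sur le théorème de Berry–Esseen pour les suites faiblement dépendantes," *Probab. Theory Related Fields*, vol. 104, 1996.

[16] H. H. Rugh, "Cones and gauges in complex spaces: spectral gaps and complex Perron–Frobenius theory," *Ann. of Math.*, vol. 171, 2010.

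[17] E. Sparre Andersen, "On the fluctuations of sums of random variables," *Math. Scand.*, vol. 1, 1953.

[18] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," *Trans. Third Prague Conf. Information Theory*, 1962.

[19] P. Vrana, "Asymptotic completions of preordered semirings," arXiv:2609.31021.

[20] S. Watanabe and M. Hayashi, "Finite-length analysis on tail probability for Markov chain and application to simple hypothesis testing," *Ann. Appl. Probab.*, vol. 27, 2017.

[21] A. M. Zubkov and A. A. Serov, "A complete proof of universal inequalities for the distribution function of the binomial law," *Theory Probab. Appl.*, vol. 57, 2013.
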